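\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gg}{\mathcal{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Uniform Spectral Estimates for Smooth Kernel Matrices on Arbitrary Clusters, with Applications to Multivariate Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
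\maketitle

\begin{abstract}
The eigenvalues of a smooth kernel matrix are well understood when a fixed set of nodes is dilated to a point. We treat arbitrary clusters. The $k$-th eigenvalue is shown to be comparable to the square of the $k$-th singular value of the polynomial Vandermonde matrix of degree $k-1$, with constants that depend neither on the positions of the nodes nor on their number. We give a necessary and sufficient condition on the kernel for this to hold, and we find the leading term with a uniform relative error. For Gaussian, inverse multiquadric, sinc and Dirichlet kernels the constants are single-exponential in $k$. As an application, we obtain the order of every singular value of a multivariate Fourier matrix with a given number of nodes, without separation assumptions.
\end{abstract}

\noindent\textbf{\textit{MSC---}} 15A18, 15A45, 41A05, 47B34, 65T40

\section{Introduction}

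\textbf{Super-resolution.} A measure supported on $n$ nodes $\X\subset\TT^d=(\RR/2\pi\ZZ)^d$ is mapped to its low-frequency Fourier coefficients by the Vandermonde matrix
\[
U_N(\X)=\big[e^{\imath\langle\omega,x\rangle}\big]_{\omega\in\Gg_N}^{x\in\X},\qquad \Gg_N=\{-N,\dots,N\}^d .
\]
Its singular values govern the stability of recovering the measure. When the nodes are much closer than $1/N$, these values spread over many orders of magnitude. The case $d=1$ is treated in \cite{BDGY20,BDGY21,BG}. For $d>1$ the shape of a cluster matters as well as its size. The smallest singular value has non-asymptotic lower bounds in terms of distances between nodes \cite{KN,GN} or distances to hyperplanes \cite{Li}. Diab and Batenkov \cite{DB2} recently gave the orders of all singular values for well-separated clusters of fixed shapes and a common size.

\textbf{Kernel matrices in the flat limit.} The Gramian $U_N^*U_N$ is one example of a kernel matrix $K(\X)=[\K(x,y)]_{x,y\in\X}$. In the flat limit one takes $\X=\epsilon\Y$, with $\Y$ fixed and $\epsilon\to0$. Building on \cite{Sch,WZ,BU}, Diab and Batenkov \cite[Theorem 3.1]{DB} divide the eigenvalues into groups, the $m$-th of which is $O(\epsilon^{2m})$ and has
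\begin{equation}\label{eq:tm}
t_m=\rank V_{\le m}(\Y)-\rank V_{\le m-1}(\Y)
\end{equation}
members. Here $V_{\le m}$ is the Vandermonde matrix of the monomials of degree at most $m$. They also give a determinant test for these orders to be exact. Usevich and Barthelm\'e \cite{UB} compute the leading coefficients and the limiting eigenvectors, again for fixed $\Y$.

These estimates cannot be uniform in $\Y$, because the ranks in \eqref{eq:tm} jump. They do not cover nodes that are nearly collinear, nodes that collide along a curved surface or at different speeds, or clusters that gain nodes as they shrink.

\textbf{Contributions.} We replace the ranks by the continuous quantities
\[
\nu_k(\X)=\sigma_k\big(V_{\le k-1}(\X)\big).
\]
Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:law}
c\,\nu_k(\X)^2\le|\lambda_k(K(\X))|\le C\,\nu_k(\X)^2
\end{equation}
for \emph{every} set $\X$ of $n\ge k$ nodes in a fixed neighbourhood of the origin, with $c,C$ independent of $\X$ and of $n$. The theorem characterizes the smooth kernels for which \eqref{eq:law} holds up to a given index; they need not be symmetric or definite. It also identifies the leading term up to a relative error proportional to the radius of the cluster. The upper bound holds for all smooth positive semidefinite kernels. The groups \eqref{eq:tm} become a special case of a formula for the exponents along arbitrary analytic collisions (Corollary~\ref{cor:arcs}).

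The constants in Theorem~\ref{thm:main} come from compactness. For a class of translation-invariant kernels, Theorem~\ref{thm:exp} controls their dependence on $k$. For instance, for the Gaussian kernel and all $\X$ in a cube of side $O(\sqrt k)$,
\[
\lambda_k(K(\X))=e^{O(k)}\,\nu_k\big(\X/\sqrt k\big)^2 .
\]
Theorem~\ref{thm:sr} is the corresponding statement for $U_N$. It is a two-sided, multivariate counterpart of the single-exponential bounds of \cite{BG}. Corollary~\ref{cor:torus} removes the assumptions of \cite{DB2} on the shapes, sizes and separation of the clusters.

Two ideas are borrowed. The first is to use Kergin interpolation in place of Taylor expansion. Gass and Stecconi \cite{GS} and Ancona and Letendre \cite{AL} used it to control nondegenerate Gaussian fields at a fixed number of colliding points. For fixed $n$ and positive definite Wronskians, \eqref{eq:law} follows quickly from their idea. Further arguments are needed for independence of $n$, for indefinite kernels and for the dependence on $k$. The second idea is the volume sampling argument of Deshpande, Rademacher, Vempala and Wang \cite{DRVW}, which we adapt to compare two matrices.

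\textbf{Organization of the paper.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the main theorem and the formula for the exponents. Translation-invariant kernels are treated in Section~\ref{sec:exp}, and the matrices $U_N$ in Section~\ref{sec:sr}. Section~\ref{sec:ex} works out two examples. The appendices contain the facts on Kergin interpolation and two matrix lemmas.

\section{Preliminaries}\label{sec:prelim}

Our notation largely follows \cite{BU,DB}. Let $Q_r=[-r,r]^d$, $\PP_m=\{\alpha\in\ZZ_+^d:|\alpha|\le m\}$ and $p_m=\#\PP_m\le(m+1)^d$. The sets $\X,\Y$ consist of $n$ distinct nodes. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the order of quadratic forms. Singular values $\sigma_j$ are listed in decreasing order and continued by zeros. Eigenvalues $\lambda_j$ are listed by decreasing modulus. We write $a\asymp b$ if $cb\le a\le Cb$. The positive constants $c,C$ may change from line to line.

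\begin{definition}
For a finite $\mathcal A\subset\ZZ_+^d$ let $V_{\mathcal A}(\X)=[x^\alpha]_{x\in\X}^{\alpha\in\mathcal A}$, with one row for each node, and let $V_{\le m}=V_{\PP_m}$. For $1\le j\le n$ put $\nu_j=\nu_j(\X)=\sigma_j(V_{\le j-1}(\X))$.
\end{definition}

Polynomials of degree $j-1$ interpolate arbitrary data at $j$ nodes, so $\nu_j>0$.

\begin{definition}
Let $\Omega\subset\RR^d$ be an open set containing $0$. A kernel $\K:\Omega\times\Omega\to\RR$ is in $\mathcal C^{(k,k)}(\Omega)$ if it has continuous derivatives $\K^{(\alpha,\beta)}=\partial_x^\alpha\partial_y^\beta\K$ for $\alpha,\beta\in\PP_k$. We put $K(S,S')=[\K(x,y)]_{x\in S}^{y\in S'}$ and $K(S)=K(S,S)$. The \emph{Wronskian matrix} is
\[
W=\bigg[\frac{\K^{(\alpha,\beta)}(0,0)}{\alpha!\,\beta!}\bigg]_{\alpha,\beta\in\PP_{k-1}}\in\RR^{p\times p},\qquad p=p_{k-1}.
\]
\end{definition}

\begin{definition}[Limit spaces]\label{def:limit}
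For a set $S$ of $j\le k$ nodes let $E_S\subset\RR^p$ be the row space of $V_{\le k-1}(S)$, which has dimension $j$. A \emph{limit space} is a limit, in the Grassmannian, of spaces $E_{S_i}$, where the sets $S_i$ have the same cardinality $j\in\{1,\dots,k\}$ and shrink to $0$. For a subspace $E\subset\RR^p$ put
\[
\Phi(E)=\det(O^TWO),
\]
where the columns of $O$ are any orthonormal basis of $E$. The kernel is \emph{$k$-nondegenerate} if $\Phi(E)\ne0$ for every limit space $E$.
\end{definition}

We write $A^{(j)}$ for the $j$-th compound of $A$, the matrix of its $j\times j$ minors. We use the standard facts that $(AB)^{(j)}=A^{(j)}B^{(j)}$ and $\|A^{(j)}\|=\sigma_1\cdots\sigma_j$, and that for square $A$ the spectral radius of $A^{(j)}$ is $|\lambda_1\cdots\lambda_j|$.

\section{Eigenvalues of smooth kernel matrices on arbitrary clusters}\label{sec:main}

\begin{theorem}\label{thm:main}
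Let $\K\in\mathcal C^{(k,k)}(\Omega)$ and $Q_R\subset\Omega$. Write $K=K(\X)$, $V=V_{\le k-1}(\X)$ and $T=VWV^T$. Below, $n$ is arbitrary, $1\le j\le\min(k,n)$, and all constants depend only on $\K,k,d,R$.
\begin{enumerate}
\item[(a)] For every $\X\subset Q_R$,
\[
|\lambda_1(K)\cdots\lambda_j(K)|\le\sigma_1(K)\cdots\sigma_j(K)\le C\nu_1^2\cdots\nu_j^2 .
\]
If $K$ is symmetric positive semidefinite, then $\sum_{i\ge j}\lambda_i(K)\le C\nu_j^2$.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\K$ is $k$-nondegenerate;
\item[(ii)] for some $\epsilon_0>0$, $|\lambda_j(K)|\asymp\nu_j(\X)^2$ for all $\X\subset Q_{\epsilon_0}$ and all $j$;
\item[(iii)] for some $\epsilon_0>0$, $\sigma_j(K)\asymp\nu_j(\X)^2$ for all $\X\subset Q_{\epsilon_0}$ and all $j$.
\end{enumerate}
\item[(c)] If these conditions hold, there is $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and all $\X\subset Q_\epsilon$,
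\[
|\sigma_j(K)-\sigma_j(T)|\le C\epsilon\,\sigma_j(T).
\]
If moreover $\K$ is symmetric and $\sigma_{j+1}(T)\le(1-\gamma)\sigma_j(T)$ with $\gamma>0$, then the principal angles between the spans of the first $j$ eigenvectors of $K$ and of $T$ are at most $C\epsilon/\gamma$.
\end{enumerate}
\end{theorem}

The number $\nu_j(\X)$ can be smaller than any prescribed power of $\epsilon$. Hence these statements do not follow from a bound on the norm of a Taylor remainder.

\begin{proof}
\emph{Step 1: the semidefinite bound.} By Lemma~\ref{lem:factor}, used with $j$ in place of $k$, every $j$-element set $S\subset\X$ satisfies $K(S)\preceq C\,V_{\le j-1}(S)V_{\le j-1}(S)^T$. Lemma~\ref{lem:tail} gives $\sum_{i\ge j}\lambda_i(K)\le Cjp_{j-1}\nu_j^2$.

In particular this applies to the kernel $\sum_{|\alpha|<k}x^\alpha y^\alpha$, whose matrix is $VV^T$. Since $V_{\le j-1}(\X)$ is a submatrix of $V$, we obtain
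\begin{equation}\label{eq:nu}
\nu_j\le\sigma_j(V)\le C\nu_j .
\end{equation}

\emph{Step 2: compound matrices.} For a $j$-element set $S\subset\X$ let $w_S$ be the vector of maximal minors of $V_{\le k-1}(S)$. These vectors are the rows of $V^{(j)}$, which has $r=\binom pj$ columns. Hence $\|V^{(j)}\|^2\le\|V^{(j)}\|_F^2\le r\|V^{(j)}\|^2$, and by \eqref{eq:nu}
\begin{equation}\label{eq:D}
D_j:=\sum_{\#S=j}\|w_S\|^2\asymp\nu_1^2\cdots\nu_j^2 .
\end{equation}
Let $\X\subset Q_\epsilon$ with $\epsilon\le R$. With the matrices $W_{S,S'}$ of Lemma~\ref{lem:factor}, the $(S,S')$ entries of $K^{(j)}$ and $T^{(j)}$ are $w_S^TW_{S,S'}^{(j)}w_{S'}$ and $w_S^TW^{(j)}w_{S'}$. They differ by at most $C\epsilon\|w_S\|\|w_{S'}\|$. Summing squares, we get
\begin{equation}\label{eq:compound}
\|T^{(j)}\|_F\le CD_j,\qquad \|K^{(j)}-T^{(j)}\|_F\le C\epsilon D_j .
\end{equation}
Together with \eqref{eq:D}, this completes the proof of (a).

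Next write $V_{\le k-1}(S)=GO^T$, where the columns of $O$ are an orthonormal basis of $E_S$. Then $(\det G)^2=\|w_S\|^2$ by the Cauchy--Binet formula. Therefore
\begin{equation}\label{eq:diag}
\big(T^{(j)}\big)_{S,S}=\|w_S\|^2\,\Phi(E_S),\qquad \det K(S)=\|w_S\|^2\big(\Phi(E_S)+O(\epsilon)\big).
\end{equation}

\emph{Step 3: necessity.} Assume (ii) or (iii), and apply it to $\X=S$, a $j$-element subset of $Q_\epsilon$ with $\epsilon$ small. By \eqref{eq:D}, $|\det K(S)|\ge c\|w_S\|^2$. By \eqref{eq:diag}, $|\Phi(E_S)|\ge c-C\epsilon$. Since $\Phi$ is continuous, $|\Phi|\ge c$ on all limit spaces.

\emph{Step 4: sufficiency.} Assume (i). The Grassmannian is compact, so there are $\epsilon_1,c_1>0$ such that $|\Phi(E_S)|\ge c_1$ for all $j$-element sets $S\subset Q_{\epsilon_1}$. The space of unordered $j$-element subsets of a cube is connected, so $\Phi(E_S)$ has the same sign for all these sets. For $\X\subset Q_{\epsilon_1}$, \eqref{eq:diag} then gives
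\begin{equation}\label{eq:trace}
|\tr T^{(j)}|\ge c_1D_j .
\end{equation}
The rank of $T^{(j)}$ is at most $r$, whatever $n$ is. By \eqref{eq:compound} and \eqref{eq:trace}, Lemma~\ref{lem:radius} applies to $T^{(j)}/D_j$ and $K^{(j)}/D_j$ once $\epsilon$ is below a threshold independent of $\X$ and $n$. It yields
\[
cD_j\le|\lambda_1(K)\cdots\lambda_j(K)|\le\sigma_1(K)\cdots\sigma_j(K)\le CD_j .
\]
Dividing the estimates for $j$ and $j-1$, with $D_0=1$, and using \eqref{eq:D}, we obtain (ii) and (iii).

\emph{Step 5: the leading term.} By \eqref{eq:trace}, $\|T^{(j)}\|\ge c_1D_j/r$. So \eqref{eq:compound} gives
\[
\|K^{(j)}-T^{(j)}\|\le\eta\|T^{(j)}\|,\qquad\eta=C\epsilon .
\]
Thus the products $\sigma_1\cdots\sigma_j$ for $K$ and $T$ agree up to a factor $1+O(\epsilon)$. Taking quotients proves the first claim of (c).

For the second claim we may assume $\eta\le\gamma/2$. Let $u$ and $v$ be the exterior products of the first $j$ orthonormal eigenvectors of $K$ and of $T$. Then $K^{(j)}u=\Lambda u$ with $|\Lambda|\ge(1-\eta)\|T^{(j)}\|$, and $\|(T^{(j)}-\Lambda)u\|\le\eta\|T^{(j)}\|$. On the invariant subspace $v^\perp$, the norm of $T^{(j)}$ is at most $(1-\gamma)\|T^{(j)}\|$. Hence the component of $u$ in $v^\perp$ has norm at most $\eta/(\gamma-\eta)\le2\eta/\gamma$. The claim follows because $|\langle u,v\rangle|$ is the product of the cosines of the principal angles.
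\end{proof}

\begin{remark}
The product bound in (a) does not hold termwise for every smooth kernel. For $\K(x,y)=x+y$ and $\X=\{0,\epsilon\}$ the eigenvalues are $(1\pm\sqrt2)\epsilon$, whereas $\nu_2^2\asymp\epsilon^2$. The same example shows that \cite[Theorem 3.1]{DB} needs an additional hypothesis, such as semidefiniteness.
\end{remark}

For the usual kernels, nondegeneracy can be checked without knowing the limit spaces.

\begin{proposition}\label{prop:suff}
If $\K$ is symmetric, $\K(0,0)\neq0$, and the Schur complement of this entry in $W$ is positive or negative definite, then $\K$ is $k$-nondegenerate.
\end{proposition}

\begin{proof}
Let $e_\alpha$ be the standard basis of $\RR^p$. A limit space $E$ contains $e_0$, the limit of $(x^\alpha)_\alpha$ as $x\to0$. So $E=\RR e_0\oplus E'$ with $E'\perp e_0$. Then $\Phi(E)$ is $\K(0,0)$ times the determinant of the Schur complement compressed to $E'$, and this is nonzero.
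\end{proof}

For example, let $\K(x,y)=\int e^{\imath\langle\omega,x-y\rangle}w(\omega)\,d\omega$, where $w$ is an even probability density with finite moments. Then
\[
u^TWu=\int\Big|\sum_\alpha u_\alpha\frac{(\imath\omega)^\alpha}{\alpha!}\Big|^2w(\omega)\,d\omega>0\qquad(u\ne0),
\]
so $\K$ is $k$-nondegenerate for every $k$. The same is true of the indefinite multiquadrics
\[
(1+\|x-y\|^2)^\beta=c_\beta\int_0^\infty\big(1-e^{-t}e^{-t\|x-y\|^2}\big)\,t^{-1-\beta}dt,\qquad0<\beta<1,\quad c_\beta>0.
\]
Indeed $\K(0,0)=1$, and the Gaussian case shows that $u^TWu<0$ whenever $u\ne0$ and $u_0=0$.

We next express the $\nu_j$ through polynomials in the nodes. A set $L\subset\ZZ^d_+$ is a \emph{lower set} if it contains, with each $\beta$, all multi-indices $\alpha\le\beta$. A lower set of size $k$ lies in $\PP_{k-1}$. The proof below is an elementary form of the covering of the Hilbert scheme of points by monomial charts, cf.\ \cite{Hai}.

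\begin{proposition}\label{prop:lower}
For $\X\subset Q_R$ and $k\le n$, with constants depending only on $k,d,R$,
\[
\nu_1^2\cdots\nu_k^2\asymp\max\big\{\det\big(V_L(\X)^TV_L(\X)\big):\ L\text{ a lower set},\ \#L=k\big\}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:D} and Cauchy--Binet, it suffices to show that $\|w_S\|\le C\max_L|\det V_L(S)|$ for all $k$-element sets $S\subset Q_R$. Suppose this fails. By compactness there are sets $S_i$, converging as tuples to some $Z\in Q_R^k$, such that $E_{S_i}\to E$ and the Pl\"ucker coordinate of $E$ vanishes at every lower set.

Identify $\RR^p$ with the polynomials of degree less than $k$. Then $E_{S_i}^\perp$ consists of those that vanish on $S_i$. Let $q\in E^\perp$ have degree at most $k-2$, and choose $q_i\in E_{S_i}^\perp$ with $q_i\to q$. For a coordinate $x_l$, the Kergin interpolant of $x_lq_i$ at $S_i$ lies in $E_{S_i}^\perp$. It converges to the Kergin interpolant of $x_lq$ at $Z$, which is $x_lq$ itself (Appendix~\ref{app:kergin}). Hence $x_lq\in E^\perp$.

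Fix a graded monomial order. The nonzero elements of $E^\perp$ have exactly $p-k$ distinct leading exponents. By the previous paragraph, the other $k$ elements of $\PP_{k-1}$ form a lower set $L$. No nonzero element of $E^\perp$ is supported on $L$, so the coordinate projection $E\to\RR^L$ is bijective. The Pl\"ucker coordinate of $E$ at $L$ is therefore nonzero, a contradiction.
\end{proof}

\begin{corollary}\label{cor:arcs}
Let the $n$ nodes of $\X(\epsilon)$ be real analytic functions of $\epsilon$ that vanish at $0$ and are distinct for small $\epsilon>0$. Put $o_0=0$. Let $o_j$ be the least order of vanishing at $\epsilon=0$ of $\det V_L(S(\epsilon))$, over lower sets $L$ and subsets $S(\epsilon)\subset\X(\epsilon)$ of size $j$. If $\K$ is $n$-nondegenerate, then as $\epsilon\downarrow0$
\[
|\lambda_j(K(\X(\epsilon)))|\asymp\epsilon^{2(o_j-o_{j-1})},\qquad j=1,\dots,n .
\]
The upper bound holds for every smooth positive semidefinite kernel. For $\X(\epsilon)=\epsilon\Y$, the exponent $2m$ occurs exactly $t_m$ times.
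\end{corollary}

\begin{proof}
Proposition~\ref{prop:lower} gives $\nu_1\cdots\nu_j\asymp\epsilon^{o_j}$, and Theorem~\ref{thm:main} applies. For a dilation,
\[
D_j=\sum_{\mathcal A\subset\PP_{n-1},\ \#\mathcal A=j}\epsilon^{2\sum_{\alpha\in\mathcal A}|\alpha|}\det\big(V_{\mathcal A}(\Y)^TV_{\mathcal A}(\Y)\big).
\]
The least exponent of a nonzero term is attained by choosing independent columns greedily in order of degree. So $o_j-o_{j-1}$ is the least $m$ with $\rank V_{\le m}(\Y)\ge j$.
\end{proof}

\section{Eigenvalues of translation-invariant kernels}\label{sec:exp}

We now let the index $k$ grow. The cluster no longer has to be small. Its natural length scale depends on $k$ and on the decay of the spectral density.

\begin{definition}
Let $\K(x,y)=\int e^{\imath\langle\omega,x-y\rangle}w(\omega)\,d\omega$, with $w\ge0$ even and integrable. The kernel has \emph{order} $s\in(0,\infty)$ if, for some $c>0$,
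\[
w(\omega)\ge c\,e^{-\|\omega\|^s/c}\quad\text{for all }\omega,\qquad\int e^{c\|\omega\|^s}w(\omega)\,d\omega<\infty .
\]
It has order $s=\infty$ if $w$ has compact support and a positive lower bound near $0$. We put $\ell_m=m^{1-1/s}$.
\end{definition}

Inverse multiquadrics have order $1$ and Gaussians have order $2$. The Fourier transforms of the indicators of centred cubes and balls have order $\infty$.

\begin{theorem}\label{thm:exp}
Let $\K$ have order $s$ and let $R>0$. There is $C=C(\K,d,R)\geq1$ such that the following hold for all $r\le R$, all $\Y\subset Q_r$ and all $k\le n$.
\begin{enumerate}
\item[(a)] $C^{-k}\nu_k(\Y)\le\lambda_k(K(\ell_k\Y))^{1/2}\le C^k\nu_k(\Y)$.
\item[(b)] For every $m\ge1$, with $\sigma=\sigma_k(V_{\le m-1}(\Y))$,
\[
C^{-m}\sigma-\sqrt n\,r^m\le\lambda_k(K(\ell_m\Y))^{1/2}\le C^m\big(\sigma+\sqrt n\,r^m\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
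The factor $C^k$ cannot be made subexponential for the whole class. On dilations of $k$ collinear nodes, the $k$-th eigenvalue of a Gaussian kernel is asymptotic to a positive multiple of $\epsilon^{2k-2}$ \cite{BU}. So the ratio of these eigenvalues for $e^{-4\|x-y\|^2}$ and $e^{-\|x-y\|^2}$ tends to $4^{k-1}$.

Part (b) gives a smaller factor for well-spread nodes. If $\sigma\ge2\sqrt n(Cr)^m$, it determines $\lambda_k^{1/2}$ within a factor $2C^m$. For small dilations of a generic set this holds with $m=O(k^{1/d})$.
\end{remark}

\subsection{A condition on the spectral measure}

We prove the estimates under assumptions that also cover discrete sampling.

\begin{lemma}\label{lem:measure}
Let $A\ge1$, $R>0$, $m\ge1$ and $1/A\le h\le1/(4R)$. Let $\mu$ be a symmetric positive measure on $\RR^d$ such that
\begin{align}
&\int\max(1,\|\xi\|_1/m)^{2m}\,d\mu(\xi)\le A^m,\label{eq:M1}\\
&\int_{Q_m}f\,d\mu\ge A^{-m}\min_{\xi\in Q_m}\ \max_{\beta\in\{0,\dots,m-1\}^d}f(\xi+h\beta)\quad\text{for all continuous }f\ge0.\label{eq:M2}
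\end{align}
For $\Y\subset Q_r$, $r\le R$, put $G=[\int e^{\imath\langle\xi,y-y'\rangle}d\mu(\xi)]_{y,y'\in\Y}$. Then $\lambda_k(G)^{1/2}$ satisfies the bounds in Theorem~\ref{thm:exp}(b) for all $k\le n$, and those in (a) for $k=m\le n$, with $C=C(A,d,R)$.
\end{lemma}

\begin{proof}
Let $V=V_{\le m-1}(\Y)$. For $a\in\RR^n$ put
\[
F_a(\xi)=\sum_{y\in\Y}a_ye^{\imath\langle\xi,y\rangle},\qquad u=V^Ta,
\]
so that $a^TGa=\|F_a\|_{L^2(\mu)}^2$. Call $a$ \emph{sparse} if it has at most $m$ nonzero entries. In that case let $Z\in Q_r^m$ be a tuple containing its support, and put $\delta=0$. Otherwise put $Z=(0,\dots,0)$ and $\delta=r^m\|a\|_1$.

\emph{Step 1: upper bound.} Let $c_Z$ be the vector of Kergin coefficients from Appendix~\ref{app:kergin}. For sparse $a$ we have $F_a(\xi)=u^Tc_Z(e^{\imath\langle\xi,\cdot\rangle})$. Otherwise this holds up to a Taylor remainder of modulus at most $\delta\|\xi\|_1^m/m!$. In both cases \eqref{eq:ridge} gives
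\[
|F_a(\xi)|\le e^{(1+R)m}\max(1,\|\xi\|_1/m)^m(\|u\|+\delta).
\]
By \eqref{eq:M1},
\begin{equation}\label{eq:up}
\|F_a\|_{L^2(\mu)}\le C^m(\|u\|+\delta).
\end{equation}

\emph{Step 2: lower bound.} Fix $\xi\in Q_m$ and $\alpha\in\PP_{m-1}$. For $i=1,\dots,d$ define
\[
g_i(\zeta)=t^{\alpha_i}e^{-\imath\xi_it},\qquad t=\frac{\log\zeta}{\imath h}.
\]
On the disc $|\zeta-1|\le1/2$ we have $|t|\le A$, so $|g_i|\le\Gamma:=(Ae^A)^m$. For $y\in Q_r$ we have $|e^{\imath hy_i}-1|\le hr\le1/4$ and
\[
y^\alpha=e^{\imath\langle\xi,y\rangle}\prod_{i=1}^dg_i(e^{\imath hy_i}).
\]
Let $q_i$ be the Hermite interpolant of $g_i$, of degree less than $m$, at the $m$ points $e^{\imath hz_i}$, where $z$ runs through $Z$ and $z_i$ is its $i$-th coordinate. By Cauchy's formula on $|\zeta-1|=1/2$, the divided differences of order $l$ are at most $2\cdot4^l\Gamma$. The $l$-th Newton basis polynomial has coefficients of $\ell^1$ norm at most $2^l$. Hence the coefficients of $q_i$ have $\ell^1$ norm at most $8^m\Gamma$.

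If $a$ is sparse, replacing each $g_i$ by $q_i$ does not change the formula for $y^\alpha$ on the support of $a$. Otherwise $q_i$ is the Taylor polynomial at $1$, and $|g_i-q_i|\le2\Gamma(2hr)^m\le\Gamma$ at $e^{\imath hy_i}$. The replacement then changes $y^\alpha$ by at most $d(2\Gamma)^d(2hr)^m\le C^mr^m$. Multiplying by $a_y$ and summing, we get in both cases
\[
|u_\alpha|\le(8^m\Gamma)^d\max_{\beta\in\{0,\dots,m-1\}^d}|F_a(\xi+h\beta)|+C^m\delta .
\]
This holds for every $\xi\in Q_m$, and there are at most $m^d$ indices $\alpha$. Put $H=L^2(Q_m,\mu)$. By \eqref{eq:M2} there is $B=B(A,d,R)$ with
\begin{equation}\label{eq:low}
\|u\|\le B^m(\|F_a\|_H+\delta).
\end{equation}
Since $\delta\le\sqrt n\,r^m\|a\|$, the bounds in (b) follow from \eqref{eq:up}, \eqref{eq:low} and the Courant--Fischer principle.

\emph{Step 3: reduction of the rank.} Let $b\ge2edR$ be an integer, $M=(b+1)m$, and $g(t)=e^{\imath t}-\sum_{l<M}(\imath t)^l/l!$. For $l<m$ and real $|t|\le dRm$,
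\[
|g^{(l)}(t)|\le\frac{|t|^{M-l}}{(M-l)!}\le\Big(\frac{edR}{b}\Big)^{M-l}\le2^{-bm}.
\]
For sparse $a$ and $\xi\in Q_m$, \eqref{eq:ridge} therefore gives
\[
\Big|\sum_ya_y\,g(\langle\xi,y\rangle)\Big|\le\big(2^{-b}de^{1+R}\big)^m\|u\| .
\]
The sum on the left differs from $F_a$ by a polynomial in $\xi$ of degree less than $M$. Let $P$ be the orthogonal projection of $H$ onto these polynomials. Fix $b=b(A,d,R)$ so large that $2^{-b}de^{1+R}\sqrt A\le1/(2B)$. As $\mu(Q_m)\le A^m$, we get $\|F_a-PF_a\|_H\le\frac12B^{-m}\|u\|$. With \eqref{eq:low},
\begin{equation}\label{eq:proj}
\|PF_a\|_H\ge\tfrac12B^{-m}\|u\|\qquad\text{for sparse }a .
\end{equation}
Define a real symmetric matrix $G'$ by $a^TG'a=\|PF_a\|_H^2$ for all $a\in\RR^n$. Then $0\preceq G'\preceq G$ and $\rank G'\le2M^d$.

\emph{Step 4: from $m$ nodes to $n$ nodes.} By \eqref{eq:up} and \eqref{eq:proj}, the inequalities $G\preceq C^{2m}VV^T$ and $VV^T\preceq4B^{2m}G'$ hold on all principal submatrices of size $m$. Two applications of Lemma~\ref{lem:tail} give
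\[
\lambda_m(G)\le m^{d+1}C^{2m}\nu_m^2,\qquad
\nu_m^2\le8mM^dB^{2m}\lambda_m(G')\le8mM^dB^{2m}\lambda_m(G).
\]
These are the bounds in (a).
\end{proof}

\subsection{Kernels of order $s$}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\mu$ be the image of $w(\omega)\,d\omega$ under $\xi=\ell_m\omega$. Then $G=K(\ell_m\Y)$ and $\xi/m=\omega/m^{1/s}$. We check the hypotheses of Lemma~\ref{lem:measure} with $A$ and $h$ independent of $m$.

For $s<\infty$ choose $C_0$ with $\max(1,\sqrt d\,t)^2\le C_0e^{ct^s}$ for $t\ge0$. The integrand in \eqref{eq:M1} is then at most $C_0^me^{c\|\omega\|^s}$. For $s=\infty$ the ratio $\xi/m=\omega$ is bounded on the support. In both cases \eqref{eq:M1} follows.

Fix a small $h\le\min(1,1/(4R))$. On $[0,hm]^d$ we have $\|\omega\|\le\sqrt d\,hm^{1/s}$. Since $\ell_m\le m$, the density $\ell_m^{-d}w(\xi/\ell_m)$ of $\mu$ is at least $C^{-m}$ there. This cube is tiled by the cubes $[0,h]^d+h\beta$, so
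\[
\int_{Q_m}f\,d\mu\ge C^{-m}\int_{[0,h]^d}\sum_\beta f(\xi+h\beta)\,d\xi .
\]
This gives \eqref{eq:M2} for $A$ large enough.
\end{proof}

\section{Vandermonde matrices with arbitrary nodes}\label{sec:sr}

The single-cluster result \cite[Theorem 5.3]{DB} fixes the shape of the cluster, keeps the product of $N$ and the cluster size away from zero, and takes $N$ large. The next theorem needs none of these restrictions.

\begin{theorem}\label{thm:sr}
There is $C=C(d)$ such that for all $N\ge1$, $k\le\min(n,2N+1)$ and $\X\subset Q_{k/(12N)}$,
\[
C^{-k}\,\nu_k(N\X/k)\le(2N+1)^{-d/2}\,\sigma_k(U_N(\X))\le C^k\,\nu_k(N\X/k).
\]
\end{theorem}

The restriction $k\le2N+1$ is necessary, since $\rank U_N(\X)\le2N+1$ for nodes on a coordinate axis.

\begin{proof}
Apply Lemma~\ref{lem:measure} with $m=k$, $R=1/12$, $\Y=N\X/k$, and $\mu$ the uniform probability measure on $(k/N)\Gg_N\subset Q_k$. Then $G=(2N+1)^{-d}U_N^*U_N$, and \eqref{eq:M1} holds for $A\ge d^2$.

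For \eqref{eq:M2} we decimate the grid, as in \cite{BDGY20}. Put $b=\lfloor(2N+1)/k\rfloor$ and $h=bk/N\in[1,3]$. The $b^d$ sets
\[
\omega_0+b\{0,\dots,k-1\}^d,\qquad\omega_0\in\{-N,\dots,-N+b-1\}^d,
\]
are disjoint subsets of $\Gg_N$. Since $b^d/(2N+1)^d\ge(2k)^{-d}\ge2^{-dk}$, condition \eqref{eq:M2} holds for $A\ge2^d$.
\end{proof}

If the constants may depend on $n$, all node sets are covered. We separate the clusters by localizing trigonometric polynomials, a device also used in \cite{KN,Li}.

\begin{corollary}\label{cor:torus}
Let $\X\subset\TT^d$ be any set of $n$ nodes and let $N\ge2n$. Join two nodes if their wrap-around $\ell^\infty$ distance is at most $1/(12nN)$. Let $\X_1,\X_2,\dots$ be the connected components, and pick $z_i\in\X_i$, so that $\X_i-z_i\subset Q_{1/(12N)}$. Up to factors depending only on $n$ and $d$, the singular values of $U_N(\X)$ are the decreasing rearrangement of the numbers
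\[
N^{d/2}\,\nu_j\big(N(\X_i-z_i)\big),\qquad1\le j\le\#\X_i,\quad i=1,2,\dots
\]
\end{corollary}

\begin{proof}
Put $M=\lfloor N/(2n)\rfloor$, $N'=\lfloor N/2\rfloor$ and $\psi(t)=(2M+1)^{-d}\sum_{\omega\in\Gg_M}e^{\imath\langle\omega,t\rangle}$. The function $\psi$ is a product of normalized univariate Dirichlet kernels. Such a kernel lies in $[0,1-M^2\tau^2/15]$ for $|\tau|\le2\pi/(2M+1)$, and has modulus at most $1/2$ elsewhere on $[-\pi,\pi]$. Since $M\ge N/(4n)$, the function
\[
g_i(x)=\prod_{y\in\X\setminus\X_i}\big(1-\psi(x-y)\big)
\]
takes values in $[c(n),2^n]$ on $\X_i$. It vanishes on $\X\setminus\X_i$. Its Fourier coefficients are supported in $\Gg_{nM}$ and have $\ell^1$ norm at most $2^n$.

Split $a\in\mathbb C^n$ into blocks $a_i$ according to the components, and let $G_i=\diag(g_i(x))_{x\in\X_i}$. Since $N'+nM\le N$,
\[
\big(U_{N'}(\X_i)G_ia_i\big)_\omega=\sum_\eta\widehat g_i(\eta)\,\big(U_N(\X)a\big)_{\omega+\eta},\qquad\omega\in\Gg_{N'} .
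\]
This identity and the triangle inequality give
\[
\frac1{n4^n}\sum_i\|U_{N'}(\X_i)G_ia_i\|^2\le\|U_N(\X)a\|^2\le n\sum_i\|U_N(\X_i)a_i\|^2 .
\]
Both outer forms are block diagonal. The matrices $G_i$ change singular values by bounded factors, and translating $\X_i$ does not change them. Apply Theorem~\ref{thm:sr} to each block. Dilating the nodes by a factor comparable to $1$ changes $\nu_j$ by a bounded factor, since it only rescales the columns of $V_{\le j-1}$. The claim follows from the Courant--Fischer principle.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A flat triangle}

Let $d=2$ and $\X=\{(-\epsilon,0),(0,h),(\epsilon,0)\}$ with $0\le h\le\epsilon$. The lower sets of size three correspond to $\{1,x_1,x_2\}$, $\{1,x_1,x_1^2\}$ and $\{1,x_2,x_2^2\}$. Their determinants have moduli $2\epsilon h$, $2\epsilon^3$ and $0$. For every $3$-nondegenerate kernel and small $\epsilon$, Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} give, uniformly in $h$,
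\[
|\lambda_1|\asymp1,\qquad|\lambda_2|\asymp\epsilon^2,\qquad|\lambda_3|\asymp h^2+\epsilon^4 .
\]
Dilations of a fixed triple produce only the orders $\epsilon^2$ and $\epsilon^4$ for $\lambda_3$. Here every intermediate order occurs.

\subsection{A degeneracy that dilations do not detect}

Take $\K(x,y)=(1+\|x-y\|^2)^{5/2}$, $k=3$, and the same nodes with $h=\theta\epsilon^2$. The limit space is spanned by $e_{00}$, $e_{10}$ and $e_{20}-\theta e_{01}$. On the vectors $e_{10},e_{01},e_{20}$, the Schur complement of $\K(0,0)=1$ in $W$ is $\diag(-5,-5,5)$. Hence
\[
\Phi=25\,\frac{\theta^2-1}{\theta^2+1}.
\]
Up to rotation, dilations of a fixed triple lead to $\theta=0$ or $\theta=\infty$, where $\Phi\ne0$. So every triple passes the determinant test of \cite[Corollary 3.5]{DB}. Yet by \eqref{eq:diag}, for each small $\epsilon$ the matrix $K(\X)$ is singular at some $h\in(0,2\epsilon^2)$. Thus the limit spaces of dilations alone would not suffice in Definition~\ref{def:limit}.

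\appendix

\section{Kergin Interpolation}\label{app:kergin}

Let $Z=(z_0,\dots,z_{m-1})\in Q_R^m$, with repetitions allowed, and let $f$ be of class $C^{m-1}$ near $Q_R$. Let $\Sigma_l=\{t\in\RR_+^l:\sum t_i\le1\}$, a simplex of volume $1/l!$. The \emph{Kergin interpolant} of $f$ is the polynomial
\begin{equation}\label{eq:kergin}
f(z_0)+\sum_{l=1}^{m-1}\int_{\Sigma_l}D^lf\Big(z_0+\sum_{i=1}^lt_i(z_i-z_0)\Big)[x-z_0,\dots,x-z_{l-1}]\,dt .
\end{equation}
It agrees with $f$ at every $z_i$, and it equals $f$ if $f$ is a polynomial of degree less than $m$ \cite{Ker,Mic}. Denote by $c_Z(f)$ its vector of coefficients in the monomial basis. By \eqref{eq:kergin}, $c_Z(f)$ is linear in $f$ and continuous in $Z$. For $Z=(0,\dots,0)$ it is the vector of Taylor coefficients.

If $f(x)=g(\langle\xi,x\rangle)$, the $l$-th integrand is a value of $g^{(l)}$ times $\prod_{i<l}\langle\xi,x-z_i\rangle$. The coefficients of this product have $\ell^1$ norm at most $((1+R)\|\xi\|_1)^l$. Summing over $l$ gives
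\begin{equation}\label{eq:ridge}
\|c_Z(f)\|_1\le e^{(1+R)m}\max(1,\|\xi\|_1/m)^m\ \max_{l<m}\ \sup_{|t|\le R\|\xi\|_1}|g^{(l)}(t)| .
\end{equation}

\begin{lemma}\label{lem:factor}
Let $\K\in\mathcal C^{(k,k)}(\Omega)$ and $Q_R\subset\Omega$. There is $C$ such that for $\epsilon\le R$ and any $S,S'\subset Q_\epsilon$ with at most $k$ nodes each,
\[
K(S,S')=V_{\le k-1}(S)\,W_{S,S'}\,V_{\le k-1}(S')^T\quad\text{with}\quad\|W_{S,S'}-W\|\le C\epsilon .
\]
\end{lemma}

\begin{proof}
Pad $S$ and $S'$ with zeros to $k$-tuples $Z$ and $Z'$. Apply \eqref{eq:kergin} to $\K$ in $y$ at $Z'$, and then in $x$ at $Z$. The result is a polynomial of degree less than $k$ in each of $x$ and $y$ that agrees with $\K$ on $S\times S'$. Let $W_{S,S'}$ be its coefficient matrix.

Each entry is a finite sum of polynomials in $(Z,Z')$ multiplied by integrals of derivatives $\K^{(\alpha,\beta)}$ with $|\alpha|,|\beta|<k$. These derivatives are Lipschitz on $Q_R\times Q_R$. So the coefficient matrix is a Lipschitz function of $(Z,Z')$, and at $Z=Z'=0$ it equals $W$.
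\end{proof}

\section{Auxiliary Lemmas}

The first lemma is a two-matrix version of the volume sampling inequality of \cite{DRVW}. We write $A_I$ for the principal submatrix of $A$ on the index set $I$.

\begin{lemma}\label{lem:tail}
Let $A,B$ be real symmetric positive semidefinite $n\times n$ matrices and let $k\le n$. If $A_J\preceq B_J$ whenever $\#J=k$, then
\[
\sum_{i\ge k}\lambda_i(A)\le k\sum_{i\ge k}\lambda_i(B)\le k\,(\rank B)\,\lambda_k(B).
\]
\end{lemma}

\begin{proof}
Only the first inequality needs proof. By continuity we may assume that $B$ is positive definite. Write $A$ as the Gram matrix of vectors $a_1,\dots,a_n$, and let $\#I=k-1$. For $i\notin I$, the squared distance from $a_i$ to $\operatorname{span}\{a_l:l\in I\}$ is the minimum of $z^TAz$ over vectors $z$ supported on $I\cup\{i\}$ with $z_i=1$. This is at most the same minimum for $B$, which is $\det B_{I\cup\{i\}}/\det B_I$. By the Eckart--Young theorem,
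\[
\det B_I\sum_{i\ge k}\lambda_i(A)\le\sum_{i\notin I}\det B_{I\cup\{i\}} .
\]
Summing over $I$ gives $s_{k-1}\sum_{i\ge k}\lambda_i(A)\le ks_k$, where $s_j$ is the $j$-th elementary symmetric function of the eigenvalues of $B$. Finally $s_k\le s_{k-1}\sum_{i\ge k}\lambda_i(B)$, because the largest of $k$ distinct indices is at least $k$.
\end{proof}

\begin{lemma}\label{lem:radius}
Given $r\ge1$, $c>0$ and $C\ge1$, there is $\delta>0$ with the following property. Let $A,B$ be square matrices of the same, arbitrary, size with
\[
\rank A\le r,\qquad|\tr A|\ge c,\qquad\|A\|_F,\|B\|_F\le C,\qquad\|A-B\|_F\le\delta .
\]
Then the spectral radius $\rho$ of $B$ is at least $\delta$.
\end{lemma}

\begin{proof}
The nonzero eigenvalues of $A$, padded with zeros, form a point of the compact set
\[
\Big\{z\in\mathbb C^r:\ |z_i|\le C,\ \Big|\sum z_i\Big|\ge c\Big\}.
\]
On this set the power sums $\sum z_i^q$, $3\le q\le r+2$, have no common zero, since the Vandermonde matrix of the distinct nonzero $z_i$ is invertible. Hence there is $\gamma=\gamma(r,c,C)>0$ such that $|\tr A^q|\ge2\gamma$ for some $q$ in this range.

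Telescoping gives $|\tr A^q-\tr B^q|\le qC^{q-1}\delta$, which is at most $\gamma$ for small $\delta$. By Schur's inequality $\sum|\lambda_i(B)|^2\le\|B\|_F^2$, we obtain
\[
\gamma\le|\tr B^q|\le\rho^{q-2}C^2\le\rho\,C^{r+1}.
\]
It remains to take $\delta\le\gamma C^{-r-1}$.
\end{proof}

\end{document}
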